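# Solvability of mean-field FBSDEs with Borel data and volatility depending on the backward process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-population mean-field forward-backward stochastic differential equations (FBSDEs) whose bounded, uniformly elliptic volatility depends on the state $x$, on the vector-valued backward variable $y$, and on the laws of the states. The drift, the driver and the terminal function are only Borel in $x$. They are continuous in the backward variables and the laws, and satisfy standard growth bounds. We prove that a strong solution exists on every horizon if the volatility is locally Lipschitz in $(x,y)$. We also determine which concave moduli of continuity of the volatility guarantee a weak solution for all such data in all dimensions: it is necessary and sufficient that the modulus in $x$ be square Dini and the modulus in $y$ be Lipschitz. Uniqueness can fail for a smooth volatility and a step terminal function. As an application, we construct closed-loop equilibria for mean-field games with bounded data and a unique maximizer of the Hamiltonian, in which the volatility reacts to the price of a discontinuous claim.

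**AMS subject classification:** 60H10, 60H30, 91A16

## 1 Introduction

This paper concerns the existence of solutions to the following mean-field FBSDE. For $H\in\mathbb N$ and $i\in\{1,\dots,H\}$, the equations are

$$
\begin{aligned}
dX^i_t&=b^i(t,X^i_t,Y^i_t,Z^i_t,\mathcal L^H(X_t))\,dt+\sigma^i(t,X^i_t,Y^i_t,\mathcal L^H(X_t))\,dW^i_t,\\
dY^i_t&=-f^i(t,X^i_t,Y^i_t,Z^i_t,\mathcal L^H(X_t))\,dt+Z^i_t\,dW^i_t,\\
X^i_0&=x^i,\qquad Y^i_T=g^i(X^i_T,\mathcal L^H(X_T)).
\end{aligned}\tag{1.1}
$$

The $W^i$ are independent $d$-dimensional Brownian motions, $X^i$ and $Y^i$ take values in $\mathbb R^m$ and $\mathbb R^n$, and $\mathcal L^H(X_t)$ lists the laws of $X^1_t,\dots,X^H_t$. We work under Assumption 3.1. In brief, $\sigma^i$ is bounded and uniformly elliptic, $b^i,f^i,g^i$ satisfy growth bounds and are merely Borel in $x$, and all coefficients are continuous in $(y,z)$ and in the laws. Let $\omega_1$ and $\omega_2$ be concave local moduli of continuity of $\sigma^i$ in $x$ and in $y$. We prove the following.

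i) If $\sigma^i$ is locally Lipschitz in $(x,y)$, then (1.1) has a *strong* solution for every $T$ (Theorem 3.7).

ii) A weak solution exists whenever
$$
\int_0^1\frac{\omega_1(s)^2}{s}\,ds<\infty\qquad\text{and}\qquad \sup_{s>0}\frac{\omega_2(s)}{s}<\infty. \tag{1.2}
$$

iii) For each pair of moduli violating (1.2), there is an FBSDE with $b=f=0$ and bounded $g$ that has no weak solution (Theorem 3.12). The example is scalar if the first condition fails, and has $m=2$, $n=5$ if the second fails.

iv) Uniqueness in law can fail when $b=f=0$, $\sigma=\sigma(y)$ is smooth and $g$ is a step function (Proposition 3.13).

Dependence of the volatility on $Y$ arises when $Y$ is a price or a forecast to which the state reacts. Discontinuous terminal functions arise when that price refers to an event, such as a default or the crossing of an emission cap (Carmona et al., 2013). The two features have largely been studied separately.

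For volatility depending on $Y$, Ma et al. (1994) treated smooth data, Delarue (2002) Lipschitz data, and Carmona and Delarue (2013) the Lipschitz mean-field case. Delarue and Guatteri (2006) and Ma et al. (2008) constructed weak solutions under weaker regularity, and Jackson (2022) allowed quadratic drivers. These works assume a continuous terminal function.

For Borel data, the main results are those of Hamadène et al. (1997), Luo et al. (2022) and Nam and Xu (2022). Our starting point is Nam and Xu (2024), who studied (1.1) with $\sigma^i=\sigma^i(t,x)$. In all of these works the volatility is free of $Y$, so the law of $X$ is equivalent to that of a fixed reference diffusion. Remark 4.3 of Nam and Xu (2022) points out that the change-of-measure method fails once $\sigma$ depends on $Y$.

The obstacle lies at time $T$. To pass to the limit in $Y_T=g(X_T)$ along an approximation, we must prevent the laws of $X_T$ from concentrating on small sets. Ellipticity and continuity do not prevent this (Fabes and Kenig, 1981). The density criteria of Fournier and Printems (2010) and Bally and Caramellino (2017) require a modulus of continuity for the volatility, and for Borel $g$ we have none for $Y$ near $T$. We use instead the bound on $\mathbb E\int_0^T|Z_t|^2dt$, which requires no regularity of $g$. It makes the oscillations of $Y$ square summable over geometrically shrinking time intervals. Under (1.2) the volatility inherits this property, and that suffices.

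The auxiliary estimate needed for this, Lemma 3.2, is proved in full. Its second step uses the bridge drift of Eldan et al. (2020, Lemma 2). Square Dini conditions have a similar role for elliptic measure (Fabes et al., 1984). Our interior estimates are in the spirit of Delarue (2003). The non-existence examples start from a lacunary volatility, in the spirit of Fabes and Kenig (1981), and use the singularity test for Riesz products of Peyrière (1975).

Section 2 fixes notation. Section 3 proves existence, the necessity of (1.2), and non-uniqueness. Section 4 applies the existence theorem to a multi-population mean-field game (MPMFG). The appendix states the classical linear results (L1)–(L6) that we use.

## 2 Notations and definitions

For matrices, $|A|$ is the Hilbert–Schmidt norm and $A:B=\operatorname{Tr}(AB^\intercal)$. We write $\Pi_R$ for the projection onto the closed centered ball $B_R$, and $\operatorname{Leb}$ for Lebesgue measure. The Jacobian in $x$ is $\nabla u$, and
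$$Q_\ell(t,x)=[t,t+\ell^2)\times\{x':|x'-x|<\ell\}.$$
We fix $p>m+2$. The parabolic Sobolev space is $W^{1,2}_p$, and $W^{1,2}_{p,\mathrm{loc}}$ refers to compact subsets of $[0,T)\times\mathbb R^m$. Constants $C$ may change between occurrences. We put
$$t_j=T(1-4^{-j}),\qquad I_j=[t_j,t_{j+1}],\qquad j\ge0 .$$

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies
$$\omega(\delta)\min(1,s/\delta)\le\omega(s)\le(1+s/\delta)\,\omega(\delta)\qquad(s\ge0,\ \delta>0).\tag{2.1}$$
The first condition in (1.2) is equivalent to $\sum_j\omega_1(2^{-j})^2<\infty$.

Let $\mathcal P_1^H$ be the set of $H$-tuples of probability measures on $\mathbb R^m$ with finite first moments. Its metric $\mathcal K$ is the sum of the 1-Wasserstein distances of the components. We write $\mu_k\xrightarrow{\tau}\mu$ if $\int\varphi\,d\mu^i_k\to\int\varphi\,d\mu^i$ for each $i$ and every *Borel* $\varphi$ of linear growth, as in Carmona and Lacker (2015). Every $\mathcal K$-continuous function is continuous along such sequences, and so is $\mu\mapsto\mu^i(B)$ for any Borel set $B$.

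A family of laws $(\nu_k)$ is *uniformly absolutely continuous* if
$$\lim_{\varepsilon\downarrow0}\ \sup_k\ \sup_{\operatorname{Leb}(B)\le\varepsilon}\nu_k(B)=0 .$$

A *weak solution* of (1.1) consists of a filtered probability space, independent Brownian motions $W^i$ for that filtration, and progressively measurable processes satisfying (1.1), with $X^i,Y^i$ continuous and
$$\mathbb E\Big[\sup_t|X^i_t|^2+\sup_t|Y^i_t|^2+\int_0^T|Z^i_t|^2dt\Big]<\infty.$$
It is *strong* if it is adapted to the augmented filtration of the Brownian motions.

## 3 Solvability of mean-field FBSDE

### 3.1 Existence of a Solution

**Assumption 3.1.** The coefficients are Borel. There are constants $C,r\ge0$ and $0<\lambda\le\Lambda$, moduli $\omega_1,\omega_2$, and a nondecreasing function $\rho:\mathbb R_+\to\mathbb R_+$ that vanishes if $r>0$, such that the following hold for each $i$.

* For all arguments,
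$$|b^i|\le C(1+|x|)+\rho(|y|),\qquad |f^i|\le C(1+|x|^r+|y|+|z|),\qquad |g^i|\le C(1+|x|^r).$$
* We have $\lambda I\le\sigma^i(\sigma^i)^\intercal\le\Lambda I$. For every $R$ there is $L_R$ such that, for all $(t,\mu)$ and $|x|,|x'|,|y|,|y'|\le R$,
$$|\sigma^i(t,x,y,\mu)-\sigma^i(t,x',y',\mu)|\le L_R\big(\omega_1(|x-x'|)+\omega_2(|y-y'|)\big).$$
* For each $(t,x)$, the coefficients are continuous along sequences with $(y_k,z_k)\to(y,z)$ and $\mu_k\xrightarrow{\tau}\mu$.

Throughout this subsection we assume Assumption 3.1 and (1.2), so we may take $\omega_2(s)=s$.

We may also take $\rho\equiv0$. Indeed, if $r=0$, the usual BSDE estimate gives $|Y^i|\le C_0$, where $C_0$ depends only on $T$ and the growth constants of $f^i,g^i$. We can therefore replace $y$ by $\Pi_{C_0}y$ in $b^i$. The functions $u^i$ constructed below obey the same bound.

We begin with two lemmas on laws.

**Lemma 3.2.** *Let $X_t=x+\int_0^t\beta_sds+\int_0^t\sigma_sdW_s$. Suppose that $\sigma_t\sigma_t^\intercal=a(t,\xi_t)$, where $\xi$ is a continuous adapted process in a Euclidean space and $a$ is Borel with $\lambda I\le a\le\Lambda I$. Let $\delta_j$ be random variables such that*
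$$|a(s,\xi_t)-a(s,\xi_{t_j})|\le\delta_j\qquad\text{for all }s\in[0,T],\ t\in I_j .$$
*Put $\mathcal E=\mathbb E\int_0^T|\beta_t|^2dt+\mathbb E\sum_j\delta_j^2$. There is $C=C(\lambda,\Lambda)$ such that, for every Borel set with $0<\operatorname{Leb}(B)<\infty$,*
$$\mathbb P(X_T\in B)\le\frac{\log2+C\mathcal E}{\log\big(1+(2\pi\lambda T)^{m/2}/\operatorname{Leb}(B)\big)} .$$

*Proof.* We may assume $\mathcal E<\infty$. Write $a_t=a(t,\xi_t)$.

*Step 1: a nearby covariance whose time integral is known at time zero.* Let $\varepsilon=\lambda/(2\Lambda)$. For $t<T$, let $\nu_t$ be the probability measure on $[0,t]$ with $\nu_t([0,t'])=((T-t)/(T-t'))^\varepsilon$. Define
$$\bar a_t(s)=\int a(s,\xi_{t'})\,\nu_t(dt'),\qquad A_t=\int_t^T\bar a_t(s)\,ds .$$
Then $\lambda(T-t)I\le A_t\le\Lambda(T-t)I$ and
$$\partial_t\bar a_t(s)=\frac{\varepsilon}{T-t}\big(a(s,\xi_t)-\bar a_t(s)\big).$$
By Fubini's theorem, $dA_t=-a'_t\,dt$, where
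$$a'_t=\bar a_t(t)-\frac{\varepsilon}{T-t}\int_t^T\big(a(s,\xi_t)-\bar a_t(s)\big)ds .$$
Our choice of $\varepsilon$ gives $\frac\lambda2I\le a'_t\le2\Lambda I$.

If $t\in I_j$ and $t'\in I_l$ with $l\le j$, then $|a(s,\xi_t)-a(s,\xi_{t'})|\le2\sum_{q=l}^j\delta_q$. Integration against $\nu_t$ yields
$$|a(s,\xi_t)-\bar a_t(s)|\le2\sum_{q\le j}\delta_q\,\nu_t([0,t_{q+1}\wedge t])\le e_j:=4\sum_{q\le j}4^{-\varepsilon(j-q)}\delta_q .$$
Hence $|a_t-a'_t|\le2e_j$ on $I_j$. Young's convolution inequality gives $\sum e_j^2\le C\sum\delta_j^2$.

Set $\sigma'_t=(a'_t)^{1/2}a_t^{-1/2}\sigma_t$. Then $\sigma'_t(\sigma'_t)^\intercal=a'_t$ and
$$|\sigma_t-\sigma'_t|=|a_t^{1/2}-(a'_t)^{1/2}|\le\lambda^{-1/2}|a_t-a'_t|.$$
Since $\int_{I_j}dt/(T-t)=\log4$, we obtain
$$\mathbb E\int_0^T\frac{|\sigma_t-\sigma'_t|^2}{T-t}\,dt\le C\mathcal E.\tag{3.1}$$

*Step 2: absorbing the difference in a drift.* For $t<T$, put
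$$N_t=\int_0^t\frac{\sigma_s-\sigma'_s}{T-s}\,dW_s,\qquad X'_t=X_t-(T-t)N_t .$$
Then $dX'_t=(\beta_t+N_t)dt+\sigma'_tdW_t$. By Itô's isometry, $\mathbb E\int_0^T|N_t|^2dt$ equals the left side of (3.1), and $X'_t\to X_T$ in $L^2$ as $t\uparrow T$.

For $\varphi\in C_b^1$, let
$$\Psi(A,y)=\log\int e^\varphi\,d\mathcal N(y,A),$$
where $\mathcal N(y,A)$ is the Gaussian law. The derivative of $\Psi$ in $A$ is $\frac12(D^2\Psi+\nabla\Psi^\intercal\nabla\Psi)$, and $\nabla\Psi$ is bounded. Thus the drift of $\Psi(A_t,X'_t)$ is
$$\nabla\Psi\,(\beta_t+N_t)-\tfrac12\nabla\Psi\,a'_t\,\nabla\Psi^\intercal\le\lambda^{-1}|\beta_t+N_t|^2 .$$
Letting $t\uparrow T$ gives $\mathbb E\varphi(X_T)\le\mathbb E\Psi(A_0,x)+C\mathcal E$.

For open $B$, monotone approximation extends this to $\varphi=c\mathbf 1_B$, $c>0$. The density of $\mathcal N(x,A_0)$ is at most $(2\pi\lambda T)^{-m/2}$. If $c$ is the denominator in the statement, then $\Psi(A_0,x)\le\log2$. Outer regularity gives the result for Borel $B$. ∎

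**Lemma 3.3.** *Let $(U_k,\xi_k)\to(U,\xi)$ in law in $\mathbb R\times\mathbb R^m$. Assume that the $U_k$ are uniformly bounded, and that the $\xi_k$ have uniformly absolutely continuous laws and bounded moments of every order. Let $G_k\to G$ in $L^1_{\mathrm{loc}}$, where these Borel functions have a common polynomial bound. Then $\xi$ has a density and*
$$\mathbb E[U_kG_k(\xi_k)]\to\mathbb E[UG(\xi)].$$

*Proof.* By the portmanteau theorem and outer regularity, the family stays uniformly absolutely continuous when we add the law of $\xi$.

Fix $\varepsilon>0$. Choose $R$ so that the polynomial bound has integral less than $\varepsilon$ outside $B_R$ under all these laws. Given $\varepsilon'>0$, choose $\psi\in C_c$ with the same polynomial bound and $\|\psi-G\|_{L^1(B_R)}<\varepsilon\varepsilon'$. For large $k$, the set $\{|G_k-\psi|>\varepsilon\}\cap B_R$ has Lebesgue measure at most $\varepsilon'$, and the same holds for $G$. If $\varepsilon'$ is small enough, this gives
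$$\limsup_k\mathbb E|G_k-\psi|(\xi_k)\le4\varepsilon,\qquad \mathbb E|G-\psi|(\xi)\le4\varepsilon .$$
Finally, $\mathbb E[U_k\psi(\xi_k)]\to\mathbb E[U\psi(\xi)]$. ∎

Given functions $v=(v^i)$ and a flow $\mu$, the coefficients *frozen at* $(v,\mu)$ are
$$\varsigma^i(t,x)=\sigma^i(t,x,v^i(t,x),\mu_t),\qquad(\beta^i,F^i)(t,x)=(b^i,f^i)\big(t,x,v^i(t,x),\nabla v^i\varsigma^i(t,x),\mu_t\big).$$
They define the operator
$$\mathcal G^iw=\partial_tw+\tfrac12\varsigma^i(\varsigma^i)^\intercal:D^2w+\nabla w\,\beta^i,$$
acting componentwise, and the SDE
$$dX_t=\beta^i(t,X_t)\,dt+\varsigma^i(t,X_t)\,dW^i_t.\tag{3.2}$$
We omit the index $i$ when no confusion is possible.

Let $\zeta_k$ be a smooth probability density supported in $B_{1/k}$. We regularize the coefficients by
$$
\begin{aligned}
\sigma_k(t,x,y,\mu)&=\sigma(t,\Pi_kx,\Pi_ky,\mu*\zeta_k),\\
b_k(t,x,y,z,\mu)&=\mathbf 1_{B_k}(x)\,\Pi_kb(t,x,y,z,\mu*\zeta_k),\\
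f_k(t,x,y,z,\mu)&=\mathbf 1_{B_k}(x)\,\Pi_kf(t,x,y,z,\mu*\zeta_k),\\
g_k(\cdot,\mu)&=\zeta_k*\big(\mathbf 1_{B_k}\,g(\cdot,\mu*\zeta_k)\big).
\end{aligned}
$$
These satisfy Assumption 3.1 with constants independent of $k$. They are also continuous in $(y,z,\mu)$ for the metric $\mathcal K$, because convolution with $\zeta_k$ turns $\mathcal K$-convergence into $\tau$-convergence.

**Lemma 3.4.** *For each $k$ there are $u_k^i\in W^{1,2}_p((0,T)\times\mathbb R^m;\mathbb R^n)$ and a continuous flow $\mu^k$ with the following property. If $\beta_k,\varsigma_k,F_k,\mathcal G_k$ are obtained by freezing the regularized coefficients at $(u_k,\mu^k)$, then*
$$\mathcal G^i_ku^i_k+F^i_k=0,\qquad u^i_k(T,\cdot)=g^i_k(\cdot,\mu^k_T),$$
*and $\mu^{k,i}$ is the flow of laws of the corresponding SDE (3.2) started at $(0,x^i)$.*

*Proof.* Constants in this proof may depend on $k$. Let $E$ be the set of pairs $(v,\mu)$ such that
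$$\|v\|_{C^\gamma}\le K_1,\quad\|\nabla v\|_{C^{\gamma'}}\le K_2,\quad\int|x|^2d\mu^i_t\le K_3,\quad\mathcal K(\mu_t,\mu_s)\le K_3|t-s|^{1/2}.$$
The Hölder norms are taken on $[0,T]\times\mathbb R^m$, and the constants are chosen below. The set $E$ is nonempty and convex. It is compact for locally uniform convergence of $(v,\nabla v)$ and uniform convergence of $\mu$.

Freeze the regularized coefficients at $(v,\mu)\in E$. By (L4), the problem $\mathcal Gu+F=0$, $u(T,\cdot)=g_k(\cdot,\mu_T)$ has a unique solution in $W^{1,2}_p$. By (L1), equation (3.2) determines a flow $\mu'$. We apply the Schauder–Tychonoff theorem to $(v,\mu)\mapsto(u,\mu')$.

*Invariance.* The functions $g_k(\cdot,\mu_T)$ are supported in $B_{k+1}$ and bounded in $C^2$, and $|\beta|,|F|\le k$. Hence $w=u-g_k(\cdot,\mu_T)$ vanishes at $T$ and satisfies $|\mathcal Gw|\le M$, with $M$ independent of the constants defining $E$. Itô's formula gives $|w|\le MT$.

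Extend $w$ by zero beyond $T$ and apply (L6) to each component. This gives $\gamma$ and $K_1$, independent of the modulus of continuity of $\varsigma$, such that $\|u\|_{C^\gamma}\le K_1$. With these fixed, all $\varsigma$ have a common modulus in $x$. Then (L4) bounds $u$ in $W^{1,2}_p$ independently of $K_2$, and Sobolev embedding provides $\gamma'$ and $K_2$. The boundedness of $\beta$ and $\varsigma$ provides $K_3$.

*Continuity.* Along a convergent sequence in $E$, the frozen coefficients converge pointwise and boundedly, and the terminal functions converge in $C^2$. The flows $\mu'$ converge by (L2). The solutions $u$ are bounded in $W^{1,2}_p$, and every weak limit solves the limiting linear problem. By uniqueness in (L4) and compactness of $E$, the whole sequence converges. ∎

**Lemma 3.5.** *Let $X$ solve (3.2) with coefficients $(\beta_k,\varsigma_k)$ from $(t,x)$. Put $Y_s=u_k(s,X_s)$ and $Z_s=\nabla u_k\varsigma_k(s,X_s)$. Then, uniformly in $k$,*
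$$|u_k(t,x)|^2+\mathbb E\Big[\sup_{s\ge t}|Y_s|^2+\int_t^T\big(|Z_s|^2+|F_k(s,X_s)|^2\big)ds\Big]\le C(1+|x|^{2r}).\tag{3.3}$$
*Moreover, $(u_k)$ is bounded in $W^{1,2}_{p,\mathrm{loc}}$.*

*Proof.* By (L3), the bounded pair $(Y,Z)$ satisfies $dY_s=-F_k(s,X_s)ds+Z_sdW_s$. We also have
$$|F_k(s,X_s)|\le C(1+|X_s|^r+|Y_s|+|Z_s|),\qquad |Y_T|\le C(1+|X_T|^r).$$
Itô's formula for $|Y|^2$, the inequalities of Gronwall and Doob, and the moment bounds in (L1) give (3.3).

Next, consider a cylinder $Q_\ell$, $\ell\le1$, inside a fixed compact subset of $[0,T)\times\mathbb R^m$. Let $w\in W^{1,2}_p$ solve
$$\mathcal G_kw+F_k\mathbf 1_{Q_\ell}=0,\qquad w(T,\cdot)=0.$$
For $(t,x)\in Q_\ell$, the Cauchy–Schwarz inequality and (3.3) give
$$|w(t,x)|=\Big|\mathbb E\int_t^T(F_k\mathbf 1_{Q_\ell})(s,X_s)\,ds\Big|\le C\ell .$$
Since $\mathcal G_k(u_k-w)=0$ in $Q_\ell$, (L6) shows that each component satisfies
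$$\operatorname{osc}_{Q_{\ell/2}}u_k\le\theta\operatorname{osc}_{Q_\ell}u_k+C\ell,$$
with $\theta<1$ and $C$ independent of $k$. By iteration, the $u_k$ are locally Hölder continuous, uniformly in $k$.

The $\varsigma_k$ therefore have a common modulus in $x$ on each compact set. On such a set we also have
$$|\partial_tu_k+\tfrac12\varsigma_k\varsigma_k^\intercal:D^2u_k|\le C(1+|\nabla u_k|).$$
The last claim now follows from (L5). ∎

From now on, $(X^k,Y^k,Z^k)$ denotes the triple of Lemma 3.5 started at $(0,x^i)$. Condition (1.2) enters in the next lemma.

**Lemma 3.6.** *For every $t\in(0,T]$ and every $i$, the family $(\mu^{k,i}_t)_k$ is uniformly absolutely continuous.*

*Proof.* We treat $t=T$. The same proof applies on a shorter horizon. Put
$$\Delta_jX=\sup_{s\in I_j}|X^k_s-X^k_{t_j}|,\qquad \Delta_jY=\sup_{s\in I_j}|Y^k_s-Y^k_{t_j}|.$$
We have $\mathbb E(\Delta_jX)^2\le C4^{-j}$. By (2.1) with $\delta=2^{-j}$,
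$$\sum_j\mathbb E\,\omega_1(\Delta_jX)^2\le C\sum_j\omega_1(2^{-j})^2<\infty .$$
Doob's inequality on each $I_j$ and (3.3) give
$$\sum_j\mathbb E(\Delta_jY)^2\le2T\,\mathbb E\int_0^T|F_k(s,X^k_s)|^2ds+8\,\mathbb E\int_0^T|Z^k_s|^2ds\le C .$$

For large $R$, let $\tau_R$ be the first time at which $|X^k|\vee|Y^k|\ge R$. Then $\mathbb P(\tau_R\le T)\le C/R^2$. Let $\xi$ be $(X^k,Y^k)$ stopped at $\tau_R$, and put
$$\tilde X_s=x^i+\int_0^{s\wedge\tau_R}\beta_k(t,X^k_t)\,dt+\int_0^s\sigma_k(t,\xi_t,\mu^k_t)\,dW_t .$$
This process agrees with $X^k$ up to $\tau_R$. Lemma 3.2 applies to it with $\delta_j=CL_R(\omega_1(\Delta_jX)+\Delta_jY)$. Consequently,
$$\mu^{k,i}_T(B)\le\frac C{R^2}+\frac{C_R}{\log\big(1+(2\pi\lambda T)^{m/2}/\operatorname{Leb}(B)\big)},$$
with constants independent of $k$. Let $\operatorname{Leb}(B)\to0$ and then $R\to\infty$. ∎

**Theorem 3.7.** *Under Assumption 3.1 and (1.2), the FBSDE (1.1) has a weak solution such that $X^i_t$ has a density for every $t\in(0,T]$. There are $u^i\in W^{1,2}_{p,\mathrm{loc}}$ with $|u^i|\le C(1+|x|^r)$ such that, with the coefficients frozen at $(u,\mathcal L^H(X_\cdot))$,*
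$$\mathcal G^iu^i+F^i=0\ \text{ a.e.},\qquad Y^i_t=u^i(t,X^i_t),\qquad Z^i_t=\nabla u^i\varsigma^i(t,X^i_t)\qquad(t<T).\tag{3.4}$$
*If in addition $\omega_1(s)=O(s)$, this solution is strong.*

*Proof.* *Step 1: convergence of the coefficients.* The flows $\mu^k$ have uniformly bounded moments and are uniformly $\frac12$-Hölder. By this and Lemma 3.5, there is a subsequence along which:

* $\mu^k\to\mu$ in $C([0,T];\mathcal P^H_1)$;
* $u_k\to u$ weakly in $W^{1,2}_{p,\mathrm{loc}}$;
* $(u_k,\nabla u_k)\to(u,\nabla u)$ locally uniformly on $[0,T)\times\mathbb R^m$.

Convolution preserves uniform absolute continuity. Lemmas 3.6 and 3.3 thus show that, for each $t>0$, the measures $\mu^i_t$ have densities and
$$\mu^k_t*\zeta_k\xrightarrow{\tau}\mu_t .$$
Let $(\beta,\varsigma,F)$ be the original coefficients frozen at $(u,\mu)$. It follows that $(\beta_k,\varsigma_k,F_k)\to(\beta,\varsigma,F)$ pointwise and locally boundedly on $(0,T)\times\mathbb R^m$. Hence $\mathcal Gu+F=0$. Similarly,
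$$G_k:=g_k(\cdot,\mu^k_T)\longrightarrow G:=g(\cdot,\mu_T)\quad\text{in }L^1_{\mathrm{loc}},$$
with a common polynomial bound.

*Step 2: the equations before time $T$.* Let $X^i$ solve (3.2) with these coefficients from $(0,x^i)$. We realize the $H$ solutions on a product space. By (L2), $X^k\to X$ in law on $C([0,T];\mathbb R^m)$, so $\mathcal L^H(X_t)=\mu_t$.

Define $(Y,Z)$ on $[0,T)$ by (3.4). By (L3), both differential equations in (1.1) hold on $[0,T)$. Ellipticity and (3.3) bound $\mathbb E\int_0^T|\nabla u_k(t,X^k_t)|^2dt$ uniformly in $k$. Fatou's lemma then gives $\mathbb E\int_0^T|Z_t|^2dt<\infty$. Since $|Y_t|\le C(1+|X_t|^r)$, the backward equation extends $Y$ continuously to $T$, and $Y_t\to Y_T$ in $L^2$.

*Step 3: the terminal condition.* Fix $t<T$. Let $\Phi$ be a continuous function of the path up to time $t$, with $|\Phi|\le1$. The backward equation for $Y^k$ and (3.3) give
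$$\big|\mathbb E\big[\Phi(X^k)\big(u_k(t,X^k_t)-G_k(X^k_T)\big)\big]\big|\le C\sqrt{T-t}.$$
The term containing $u_k$ converges by locally uniform convergence and the moment bounds. The term containing $G_k$ converges by Lemmas 3.3 and 3.6. Taking the supremum over $\Phi$ in the limit, for each component, we get
$$\mathbb E\big|Y_t-\mathbb E[G(X_T)\mid X_s,\ s\le t]\big|\le C\sqrt{T-t}.$$
Since $X$ is continuous, martingale convergence shows that the conditional expectation tends to $G(X_T)$ in $L^1$ as $t\uparrow T$. Therefore $Y_T=g(X_T,\mu_T)$.

*Step 4: strong solvability.* The gradient $\nabla u$ is locally bounded. If $\omega_1(s)=O(s)$, then $\varsigma$ is Lipschitz in $x$ on compact subsets of $[0,T)\times\mathbb R^m$. By (L1), $X^i$ is adapted to the augmented filtration of $W^i$. By (3.4), so are $Y^i$ and $Z^i$. ∎

**Remark 3.8.** Theorem 3.7 contains the existence theorem of Nam and Xu (2024, Theorem 3.12), with their local Lipschitz condition understood uniformly in $t$. Their argument uses uniqueness of the FBSDE for a fixed flow, which does not follow from continuity of $b$ in $y$. For instance, take $T\le2$, $\sigma=1$, $f=0$, $g(x)=x$ and $b=\sqrt{|y-x|}\wedge1$. Both $Y_t=X_t$ and $Y_t=X_t+(T-t)^2/4$ give solutions. For this reason Lemma 3.4 takes the fixed point in $(v,\mu)$ jointly.

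### 3.2 Non-existence of a Solution

In this subsection $T=1$. We construct equations in which the value of $Y_1$ determines whether $X_1$ lies in a certain set, while the terminal condition demands the opposite.

Let $\psi_j(t)=\mathbf 1_{I_j}(t)\sin\big(\pi(t-t_j)/(t_{j+1}-t_j)\big)$. For a sequence $(\varepsilon_j)$, put
$$h(t,x)=\sum_j\varepsilon_j\psi_j(t)\cos(2^jx).$$

**Lemma 3.9.** *There is an absolute constant $L\in\mathbb N$ with the following property. Suppose that $\varepsilon_j\in[0,\frac12]$, that $\sum\varepsilon_j^2=\infty$, and that $\varepsilon_j\varepsilon_k=0$ whenever $0<|j-k|<L$. Then there is a Borel set $S\subset\mathbb R$ of full Lebesgue measure, depending only on $(\varepsilon_j)$, for which the following holds.*

*Let $X$ be a continuous martingale with $X_0=0$ and $d\langle X\rangle_t=a_tdt$, where $a_t\in[\frac12,\frac32]$. Let $\eta$ be a continuous adapted $[0,1]$-valued process on $[0,1]$. Almost surely on the event*
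$$\int_0^1\frac{|a_t-1-\eta_th(t,X_t)|}{1-t}\,dt<\infty,\tag{3.5}$$
*we have $X_1\in S$ if and only if $\eta_1=0$.*

*Proof.* Put
$$S_N(x)=\sum_{k\le N}\varepsilon_k\cos(2^kx),\qquad V_N=\sum_{k\le N}\varepsilon_k^2.$$
Fix a sequence of integers $N$ along which $\sum1/V_N<\infty$. All limits below are taken along it. Define
$$S=\{x:S_N(x)/V_N\to0\}.$$
Since $\int_0^{2\pi}S_N^2\,dx=\pi V_N$, the set $S$ has full measure.

Let $E_k(t)=4^ke^{-4^k(1-t)/2}$. Apply Itô's formula to $\sum_{k\le N}\varepsilon_ke^{-4^k(1-t)/2}\cos(2^kX_t)$. This gives
$$S_N(X_1)=O(1)+M_N-\frac12\int_0^1(a_t-1)\sum_{k\le N}\varepsilon_kE_k(t)\cos(2^kX_t)\,dt,\tag{3.6}$$
where the stochastic integral $M_N$ satisfies
$$\mathbb EM_N^2\le3\sum_{k,l\le N}\varepsilon_k\varepsilon_l\frac{2^{k+l}}{4^k+4^l}\le CV_N .$$
Hence $M_N/V_N\to0$ almost surely. We will use the elementary bounds
$$\sum_kE_k(t)\le\frac C{1-t},\qquad\int_{I_j}E_k(t)\,dt\le4^{k-j}e^{-4^{k-j}/8}\le C_14^{-|k-j|}.\tag{3.7}$$

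On the event (3.5), replacing $a_t-1$ by $\eta_th(t,X_t)$ in (3.6) causes an error $O(1)$. Since $\sup_{I_j}|\eta-\eta_1|\to0$, the second bound in (3.7) shows that replacing $\eta_t$ by $\eta_1$ causes an error $o(V_N)$. Thus, almost surely on that event,
$$S_N(X_1)=-\frac{\eta_1}2D_N+o(V_N),\tag{3.8}$$
where
$$D_N=\sum_{k\le N}\sum_j\varepsilon_k\varepsilon_j\int_{I_j}\psi_jE_k\cos(2^kX_t)\cos(2^jX_t)\,dt .$$
By (3.7), $|D_N|\le C(V_N+1)$. It remains to prove that $\liminf D_N/V_N>0$.

The terms with $j\ne k$ contribute at most $3C_14^{-L}V_N+C$ in absolute value. The diagonal terms add up to $\sum_{k\le N}\varepsilon_k^2J_k$, where
$$J_k=\int_{I_k}\psi_kE_k\cos^2(2^kX_t)\,dt\in[0,1].$$
Let $y(t)=\mathbb E[\cos(2^{k+1}X_t)\mid\mathcal F_{t_k}]$ for $t\in I_k$. Itô's formula and $|a_t-1|\le\frac12$ give $y'\ge-2\cdot4^k(y+\frac12)$. Since $y(t_k)\ge-1$,
$$\mathbb E[\cos^2(2^kX_t)\mid\mathcal F_{t_k}]\ge\tfrac14\big(1-e^{-2\cdot4^k(t-t_k)}\big).$$
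Rescaling $I_k$ shows that $\mathbb E[J_k\mid\mathcal F_{t_k}]\ge c_1$ for an absolute constant $c_1>0$.

The martingale $\sum_{k\le N}\varepsilon_k^2(J_k-\mathbb E[J_k\mid\mathcal F_{t_k}])$ has second moment at most $V_N$, so it is $o(V_N)$ almost surely. Choosing $L$ with $3C_14^{-L}\le c_1/2$ gives $\liminf D_N/V_N\ge c_1/2$. The claim follows from (3.8). ∎

**Proposition 3.10.** *Let $\omega_1$ be a modulus with $\int_0^1\omega_1(s)^2s^{-1}ds=\infty$. There are a bounded, uniformly elliptic scalar $\sigma(t,x,y)$, with modulus $C\omega_1$ in $x$ and Lipschitz in $y$, and a Borel set $S$, such that*
$$dX_t=\sigma(t,X_t,Y_t)\,dW_t,\quad X_0=0,\qquad dY_t=Z_t\,dW_t,\quad Y_1=\mathbf 1_S(X_1)$$
*has no weak solution.*

*Proof.* Choose a residue class modulo $L$ along which $\sum\omega_1(2^{-j})^2=\infty$. Put $\varepsilon_j=\omega_1(2^{-j})\wedge\frac12$ on this class and $\varepsilon_j=0$ elsewhere. By (2.1),
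$$|h(t,x)-h(t,x')|\le2\omega_1(|x-x'|).$$
Write $\bar y=(y\vee0)\wedge1$, let $\sigma(t,x,y)=\sqrt{1+\bar yh(t,x)}$, and take $S$ from Lemma 3.9.

For any solution, that lemma applies with $\eta=\bar Y$, and the integral in (3.5) vanishes. Thus, almost surely, $X_1\in S$ if and only if $\mathbf 1_S(X_1)=0$. This is impossible. ∎

In the next example $\sigma$ does not depend on $x$, so it has to recover $\cos(2^jX_t)$ from $Y_t$. We let it act only on the correlation of two Brownian motions. The conditional expectation of a function of either one is then explicit.

**Proposition 3.11.** *Let $\omega_2$ be a modulus with $\sup_s\omega_2(s)/s=\infty$, and let $m=d=2$, $n=5$. There are a bounded, uniformly elliptic $\sigma(t,y)$ with modulus $C\omega_2$ in $y$, and a bounded Borel $g$, such that*
$$dX_t=\sigma(t,Y_t)\,dW_t,\quad X_0=0,\qquad dY_t=Z_t\,dW_t,\quad Y_1=g(X_1)$$
*has no weak solution.*

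*Proof.* Superscripts on $X$ denote coordinates in this proof, and $\Gamma$ is a standard normal variable.

*Step 1: parameters.* By concavity, $\omega_2(s)/s\to\infty$ as $s\downarrow0$. For each integer $l\ge l_0$, choose an integer $p_l\ge l$, increasing in $l$, with $\omega_2(2^{-p_l})\ge2^{l-p_l}$. Let $\gamma_1\ge\gamma_2\ge\cdots$ list each value $2^{-p_l}$ exactly $4^{p_l-l}$ times. Then
$$\sum_q\gamma_q^2=\sum_{l\ge l_0}4^{-l},\qquad\sum_q\omega_2(\gamma_q)^2=\infty .$$
The integer $l_0$ is fixed in Step 5.

Choose $N_q=2^{j_q}$ with $j_0=0$, $j_q-j_{q-1}\ge L\vee2$ and
$$N_{q-1}/N_q\le2^{-q}\gamma_q.\tag{3.9}$$
Put $\varepsilon_{j_q}=\omega_2(\gamma_q)\wedge\frac14$ for $q\ge1$, and $\varepsilon_j=0$ otherwise. Let $S$ be given by Lemma 3.9.

*Step 2: the terminal function.* For $\vartheta\in\{0,\pi/2\}$, put $P^\vartheta_0=0$ and
$$P^\vartheta_q(x)=P^\vartheta_{q-1}(x)+\gamma_q\operatorname{sgn}\cos(N_qx-\vartheta)\,\mathbf 1_{\{|P^\vartheta_{q-1}(x)|<1\}},$$
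with $\operatorname{sgn}0=1$. The steps are nonincreasing powers of two, so $|P^\vartheta_q|\le1$. With $c_q=\gamma_1+\dots+\gamma_{q-1}$, we also have
$$|P^\vartheta_{q-1}(x)|<1\quad\Longrightarrow\quad P^\vartheta_{q-1}(x)\in c_q+2\gamma_q\mathbb Z.\tag{3.10}$$

Call the open intervals of the grid $\frac\pi{2N_q}\mathbb Z$ the *$q$-cells*. The function $P^\vartheta_q$ is constant on each of them. The increment $P^\vartheta_{q+1}-P^\vartheta_q$ has mean zero on each interval of the finer grid $\frac{2\pi}{N_{q+1}}\mathbb Z$. Thus $(P^\vartheta_q)_q$ is a bounded martingale on $[0,2\pi]$, and it converges almost everywhere to $g^\vartheta:=\limsup_qP^\vartheta_q$.

Write $y\in\mathbb R^5$ as $(y_0,(y_{i,\vartheta}))$, with $i\in\{1,2\}$ and $\vartheta\in\{0,\pi/2\}$. Define
$$g_0(x)=\mathbf 1_S(x_1+x_2),\qquad g_{i,\vartheta}(x)=g^\vartheta(x_i).$$

*Step 3: recovering a cosine.* For $s\in[\frac14,1]$, let
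$$w(s,z)=\mathbb E\operatorname{sgn}\cos\big(z+\sqrt{s/2}\,\Gamma\big).$$
This function is even and $2\pi$-periodic in $z$, and $\sup|w|<1$. On $(0,\pi)$, the function $-\frac12\partial_zw$ is the Dirichlet heat kernel started at $\pi/2$. By positivity and Hopf's lemma, it is at least $c\sin z$, uniformly in $s\in[\frac14,1]$. Hence there is $K$ such that
$$|\cos z-\cos z'|\le K|w(s,z)-w(s,z')-2l|\qquad(z,z'\in\mathbb R,\ l\in\mathbb Z).$$
It follows that
$$\theta(s,y)=1\wedge\inf_{z,l}\big(\cos z+K|y-2l-w(s,z)|\big)$$
is continuous, bounded by one, $2$-periodic and $K$-Lipschitz in $y$, and satisfies
$$\theta(s,w(s,z))=\cos z.\tag{3.11}$$

*Step 4: the volatility.* For $t\in I_{j_q}$, $q\ge1$, put $s=N_q^2(1-t)\in[\frac14,1]$ and $\Theta_t(y)=\theta(s,(y-c_q)/\gamma_q)$. Define
$$\kappa(t,y)=\bar y_0\,\varepsilon_{j_q}\psi_{j_q}(t)\big[\Theta_t(y_{1,0})\Theta_t(y_{2,0})-\Theta_t(y_{1,\pi/2})\Theta_t(y_{2,\pi/2})\big],$$
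and put $\kappa=0$ at all other times. Then $|\kappa|\le\frac12$. By (2.1),
$$|\kappa(t,y)-\kappa(t,y')|\le C\omega_2(\gamma_q)\min(1,|y-y'|/\gamma_q)\le C\omega_2(|y-y'|).$$
We take $\sigma=2^{-1/2}\Sigma(\kappa)$, where
$$\Sigma(\kappa)=\begin{pmatrix}1&0\\ \kappa&\sqrt{1-\kappa^2}\end{pmatrix}.\tag{3.12}$$

*Step 5: the contradiction.* Suppose that a weak solution exists. By Lévy's theorem, each $\sqrt2X^i$ is a Brownian motion for its filtration. Therefore
$$Y^{i,\vartheta}_t=v^\vartheta(t,X^i_t),\qquad v^\vartheta(t,x)=\mathbb E\,g^\vartheta\big(x+\sqrt{(1-t)/2}\,\Gamma\big).$$
For $t\ge\frac12$, the law of $X^i_t$ modulo $2\pi$ has a density bounded by an absolute constant. Let
$$\Omega_0=\{|P^\vartheta_q(X^i_1)|<1\text{ for all }q,i,\vartheta\}.$$
Doob's inequality on $[0,2\pi]$ gives $\mathbb P(\Omega_0^c)\le C\sum\gamma_q^2$, with $C$ absolute. We fix $l_0$ so that this bound is less than one.

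Let $t\in I_{j_q}$. Let $B^i_t$ be the event that $X^i_t$ and $X^i_1$ do not lie in the same $(q-1)$-cell. The density bound and independence of increments give
$$\mathbb P(B^i_t)\le CN_{q-1}\,\mathbb E|X^i_1-X^i_t|\le CN_{q-1}/N_q .$$
The function $g^\vartheta-P^\vartheta_q$ has a primitive bounded by $C/N_{q+1}$. After integration by parts against the Gaussian density, its contribution to $v^\vartheta(t,\cdot)$ is at most $CN_q/N_{q+1}$. Consequently, on $\{|P^\vartheta_{q-1}(X^i_t)|<1\}$,
$$\big|Y^{i,\vartheta}_t-P^\vartheta_{q-1}(X^i_t)-\gamma_qw(s,N_qX^i_t-\vartheta)\big|\le C\,\mathbb P(B^i_t\mid\mathcal F_t)+C\frac{N_q}{N_{q+1}} .$$
This event contains $\Omega_0\setminus B^i_t$. By (3.9)–(3.11),
$$\mathbb E\Big[\mathbf 1_{\Omega_0}\big|\Theta_t(Y^{i,\vartheta}_t)-\cos(N_qX^i_t-\vartheta)\big|\Big]\le\frac C{\gamma_q}\Big(\frac{N_{q-1}}{N_q}+\frac{N_q}{N_{q+1}}\Big)\le C2^{-q}.$$

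The martingale $\hat X=X^1+X^2$ has $d\langle\hat X\rangle_t=(1+\kappa(t,Y_t))dt$. The addition formula for the cosine now gives
$$\mathbb E\Big[\mathbf 1_{\Omega_0}\int_0^1\frac{|\kappa(t,Y_t)-\bar Y^0_th(t,\hat X_t)|}{1-t}\,dt\Big]\le C\sum_q2^{-q}<\infty .$$
By Lemma 3.9, almost surely on $\Omega_0$, we have $\hat X_1\in S$ if and only if $\bar Y^0_1=0$. Since $Y^0_1=\mathbf 1_S(\hat X_1)$ and $\mathbb P(\Omega_0)>0$, this is a contradiction. ∎

**Theorem 3.12.** *For moduli $\omega_1,\omega_2$, the following are equivalent.*

1. *In all dimensions and on every horizon, each system (1.1) satisfying Assumption 3.1 with these moduli has a weak solution.*
2. *The same holds for the systems with $H=1$, $b=f=0$, bounded $g$ and no dependence on the law.*
3. *Condition (1.2) holds.*

*Proof.* Theorem 3.7 shows that 3 implies 1, and 1 contains 2. Propositions 3.10 and 3.11 show that 2 implies 3. For the former, note that a bounded Lipschitz function has modulus $C\omega_2$ for every modulus $\omega_2$, by (2.1). ∎

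In particular, no Hölder exponent below one in $y$ guarantees existence in all dimensions. Both counterexamples use a time-dependent volatility and the values of $g$ on a Lebesgue null set. We do not know whether the condition on $\omega_2$ is necessary when $n=1$.

### 3.3 Non-uniqueness of a Solution

Suppose that $b=f=0$ and that $\sigma(y)$ is bounded, Lipschitz and uniformly elliptic. For bounded Lipschitz $g$ the solution is unique (Delarue, 2002). This does not extend to discontinuous $g$.

**Proposition 3.13.** *Let $T=1$, $m=d=2$, $n=3$ and*
$$g(x)=(\operatorname{sgn}x_1,\ \operatorname{sgn}x_2,\ \operatorname{sgn}x_1\operatorname{sgn}x_2).$$
*There is a uniformly elliptic $\sigma\in C_b^\infty(\mathbb R^3;\mathbb R^{2\times2})$ such that*
$$dX_t=\sigma(Y_t)\,dW_t,\quad X_0=0,\qquad dY_t=Z_t\,dW_t,\quad Y_1=g(X_1)$$
*has two strong solutions with different values of $Y_0$.*

*Proof.* Let $v(t,z)=\mathbb E\operatorname{sgn}(z+\sqrt{1-t}\,\Gamma)$, with $\Gamma$ standard normal. Take $\chi\in C_c^\infty((-1,1)^2)$ with $0\le\chi\le\frac12$ and $\chi(0,0)>0$. Put
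$$\hat\chi(t,x)=\chi(v(t,x_1),v(t,x_2)).$$
With $\Sigma$ as in (3.12), the equation
$$dX_t=\Sigma(\hat\chi(t,X_t))\,dW_t\tag{3.13}$$
has a unique strong solution from each starting point, by (L1). Both coordinates are Brownian motions, so $v(t,X^1_t)$ and $v(t,X^2_t)$ are bounded martingales. Their expected remaining covariation is
$$c(t,x)=\mathbb E_{t,x}\int_t^1\hat\chi(s,X_s)\,\partial_zv(s,X^1_s)\,\partial_zv(s,X^2_s)\,ds .$$

The integrand is continuous and nonnegative for $s<1$, and positive near $(s,x)=(\frac12,0)$. Hence $c(0,\cdot)$ is positive by the support property in (L1), and lower semicontinuous by Fatou's lemma. It is therefore at least some $c_0>0$ on the compact support of $\hat\chi(0,\cdot)$.

Brownian scaling gives $c(t,x)=c(0,x/\sqrt{1-t})$, and $\hat\chi$ scales in the same way. Thus $c\ge c_0$ wherever $\hat\chi\ne0$.

Choose a smooth $\eta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[c_0,\infty)$. Define
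$$\sigma(y)=\Sigma\big(\chi(y_1,y_2)\,\eta(y_3-y_1y_2)\big).$$
In both of the following cases, set $Y_t=\mathbb E[g(X_1)\mid\mathcal F_t]$ and obtain $Z$ by martingale representation.

* If $X=W$, then $Y^3=Y^1Y^2$ and $\sigma(Y_t)=I$. This is a solution with $Y^3_0=0$.
* If $X$ solves (3.13) from the origin, then $Y^3_t-Y^1_tY^2_t=c(t,X_t)$, so $\sigma(Y_t)=\Sigma(\hat\chi(t,X_t))$. This is a solution with $Y^3_0=c(0,0)>0$. ∎

## 4 Mean-field FBSDE and games with price feedback

### 4.1 Model setup

Consider $H$ populations and a compact metric action space $A$. A claim $c^i(X^i_T,\mu_T)\in\mathbb R^l$, for example a default indicator, is written on each player of population $i$. The market quotes a price $P^i(t,x)$ for this claim, and the price affects the dynamics of the state.

Taking $P^i$ and the flow $\mu$ as given, the representative of population $i$ controls
$$dX_t=b^i(t,X_t,P^i(t,X_t),\mu_t,\alpha_t)\,dt+\sigma^i(t,X_t,P^i(t,X_t),\mu_t)\,dW^i_t,\qquad X_0=x^i,\tag{4.1}$$
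and maximizes
$$J^i(\alpha)=\mathbb E\Big[\int_0^Tf^i(t,X_t,P^i(t,X_t),\mu_t,\alpha_t)\,dt+g^i(X_T,\mu_T)\Big].$$
An admissible control is any weak solution of (4.1) with a progressively measurable $A$-valued $\alpha$.

An *equilibrium* consists of a flow $\mu$, Borel prices $P^i$ and optimal feedbacks $\alpha^i(t,x)$ whose states satisfy
$$\mu_t=\mathcal L^H(X_t)\quad(t\le T),\qquad P^i(t,X^i_t)=\mathbb E[c^i(X^i_T,\mu_T)\mid\mathcal F_t]\quad(t<T).$$

### 4.2 Solvability of the multi-population mean-field game

**Assumption 4.1.** The functions $b^i,f^i,g^i,c^i$ are bounded and Borel. For fixed $(t,x)$, they are jointly sequentially continuous in the other variables, with $\tau$-convergence for $\mu$. The volatility satisfies the conditions of Assumption 3.1 and (1.2), with the price as the variable $y$. Finally, for every $(t,x,y,\mu)$ and $z\in\mathbb R^{1\times d}$, the Hamiltonian
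$$\alpha\longmapsto f^i(t,x,y,\mu,\alpha)+z\,\big[(\sigma^i)^\intercal(\sigma^i(\sigma^i)^\intercal)^{-1}\big](t,x,y,\mu)\,b^i(t,x,y,\mu,\alpha)$$
has a unique maximizer $\hat\alpha^i(t,x,y,\mu,z)$.

**Proposition 4.2.** *Under Assumption 4.1 the MPMFG has an equilibrium. If the $\sigma^i$ are locally Lipschitz in $(x,y)$, uniformly in $(t,\mu)$, then the equilibrium can be chosen so that its states are strong solutions of (4.1).*

*Proof.* The maximizer is Borel by the measurable maximum theorem. It is continuous in $(y,\mu,z)$ by compactness and uniqueness.

Consider (1.1) with backward variable $(V,P)\in\mathbb R^{1+l}$, drift $b^i$, driver $(f^i,0)$ and terminal function $(g^i,c^i)$. The action in $b^i$ and $f^i$ is $\hat\alpha^i$, evaluated at the first row of $Z$. Theorem 3.7 applies with $r=0$. It gives states $X^i$, their flow $\mu$, and bounded functions $u^i=(V^i,P^i)$. Both consistency conditions hold, and the states are strong solutions in the Lipschitz case.

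It remains to prove optimality. We drop the index $i$. The first row of $Z$ is $\nabla V\sigma$, so the equation for $V$ in (3.4) reads
$$\partial_tV+\tfrac12\sigma\sigma^\intercal:D^2V+\max_{\alpha\in A}\{\nabla V\,b+f\}=0\quad\text{a.e.}$$
Let $(X',\alpha')$ be admissible. By (L3), the sum of $V(t,X'_t)$ and the running reward accumulated up to $t$ is a bounded supermartingale on $[0,T)$.

The processes $X'$ and $X$ have the same volatility function and bounded drifts. Girsanov's theorem and uniqueness in (L1) show that their laws are equivalent. Since $V(t,X_t)\to g(X_T,\mu_T)$ almost surely, the same convergence holds along $X'$. Hence $J(\alpha')\le V(0,x)$. The backward equation gives equality for the feedback defined by $\hat\alpha$. ∎

## Appendix A. Linear equations

Let $\beta,\varsigma$ be Borel, with $|\beta|\le C(1+|x|)$ and $\lambda I\le a:=\varsigma\varsigma^\intercal\le\Lambda I$. Let $\mathcal G$ be the associated operator, and recall that $p>m+2$.

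**(L1)** Suppose that, on each compact subset of $[0,T)\times\mathbb R^m$, the function $\varsigma$ has a modulus of continuity in $x$ independent of $t$. Then (3.2) has a weak solution from every starting point, and it is unique in law. It satisfies $\mathbb E\sup_t|X_t|^q\le C_q(1+|x|^q)$, and its law at each later time has full support (Stroock and Varadhan, 1979, Chapters 6, 7 and 10). If these moduli are linear, the solution is strong and pathwise unique (Veretennikov, 1981; Gyöngy and Martínez, 2001). We apply these results after localization on $[0,T')$, $T'<T$, and extend the solution continuously to $T$.

**(L2)** Let $(\beta_j,\varsigma_j)\to(\beta,\varsigma)$ almost everywhere. Suppose that each pair satisfies the hypothesis of (L1), with common $C,\lambda,\Lambda$. Then the solutions from $(0,x)$ converge in law in $C([0,T];\mathbb R^m)$. Indeed, they are tight, and Krylov's estimate identifies every limit as a weak solution (Krylov, 1980, Section 2.6).

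**(L3)** An Itô process with locally bounded drift and bounded, uniformly elliptic covariance spends zero time in Lebesgue null subsets of space-time. Itô's formula holds along it for functions in $W^{1,2}_{p,\mathrm{loc}}$ (Krylov, 1980, Chapter 2).

**(L4)** Suppose that $\beta$ is bounded and that $a$ has a global modulus of continuity in $x$, independent of $t$. For $F\in L^p$ and $G\in C_c^\infty$, the problem $\mathcal Gu+F=0$, $u(T,\cdot)=G$ has a unique solution in $W^{1,2}_p((0,T)\times\mathbb R^m)$, and
$$\|u\|_{W^{1,2}_p}\le C(\|F\|_{L^p}+\|G\|_{W^2_p}).$$
The constant depends only on $m,p,T,\lambda,\Lambda$, $\sup|\beta|$ and the modulus (Krylov, 2007, Theorem 2.1).

**(L5)** Suppose that $a$ has a modulus of continuity in $x$ on $Q_\ell$, independent of $t$. If $u\in W^{1,2}_p(Q_\ell;\mathbb R^n)$ satisfies $|\partial_tu+\frac12a:D^2u|\le K(1+|\nabla u|)$, then
$$\|u\|_{W^{1,2}_p(Q_{\ell/2})}\le C\big(1+\sup_{Q_\ell}|u|\big).$$
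Here $C$ depends only on $m,n,p,\lambda,\Lambda,K,\ell$ and the modulus. This is the scalar interior estimate (Krylov, 2008, Chapter 5), summed over the components, with the gradient term absorbed by interpolation on nested cylinders.

**(L6)** Let $\ell\le1$. If a scalar $w\in W^{1,2}_p(Q_\ell)$ satisfies $|\mathcal Gw|\le M$, and $|\beta|\le K$ on $Q_\ell$, then
$$\operatorname{osc}_{Q_{\ell/2}}w\le\theta\operatorname{osc}_{Q_\ell}w+CM\ell^2 .$$
The constants $\theta<1$ and $C$ depend only on $m,\lambda,\Lambda,K$ (Krylov and Safonov, 1981). Iteration gives an interior Hölder estimate.
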